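# Branch and Bound without Independence: Sharp Regret Exponents for Stochastic Programs with Finitely Many Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected optimal value of a sample problem with $M$ independent observations is a lower bound for a stochastic program. Let $\Delta_M$ be its largest error over all distributions. For costs in $[0,1]$ and $K$ scenarios, these errors are shown to control sequential optimization with arbitrarily dependent observations. They bound the size of one branch and bound tree that serves all distributions. For any chosen $M$ with $\sqrt N\le M\le N$, a randomized method on such a tree has regret $O(\log^3(KN)(N\Delta_M+M))$ on every sequence of $N$ scenarios. For each $N$, convex problems with $O(N^4)$ scenarios attain this estimate up to logarithmic factors. Thus, with polynomially many scenarios and $0<a\le1$, the bounds $\Delta_M\le M^{-a}$ for $M\le N$ correspond to worst-case average regret $N^{-a/(1+a)}$, up to logarithmic factors. In particular, the expected regret can be $O(\log^5N)$ for all i.i.d. observations and $\Omega(\sqrt N)$ for dependent ones. No computational efficiency is claimed.

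**Key words.** Stochastic Programming, Branch and Bound Method, Interchange Relaxation, Dependent Observations, Minimax Regret.

## 1 Introduction

Sampling methods of stochastic programming are usually justified for independent observations from a fixed distribution. Returns, demands and customer locations recorded over time need not be of this kind. The objective of this paper is to determine how much of a guarantee for independent observations survives when nothing is assumed about the sequence of data.

We consider the problem

$$F^*(P)=\min_{x\in X}\,[F(x,P)=\mathbb E_P f(x,\theta)], \tag{1.1}$$

where $P$ is a distribution on a set $\Theta$ of $K\ge2$ scenarios, $X$ is a nonempty compact metric space, and $f:X\times\Theta\to[0,1]$ is continuous in $x$. No convexity is required, and the dimension of $X$ is not restricted.

The branch and bound method of Norkin, Pflug and Ruszczyński [15] uses the interchange bounds

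$$L_M(Z,P)=\mathbb E\inf_{x\in Z}\frac1M\sum_{l=1}^M f(x,\theta^l),\qquad Z\subseteq X,$$

where the $\theta^l$ are independent with distribution $P$. They are nondecreasing in $M$; see [15, Lemma 4.1] and [14]. Hence the errors

$$\Delta_M=\sup_P\,[F^*(P)-L_M(X,P)]$$

form a nonincreasing, nonnegative sequence.

Suppose now that $\theta^1,\dots,\theta^N$, $N\ge2$, is an arbitrary sequence. Before seeing $\theta^t$, a *strategy* selects a probability measure $p_t$ on $X$, using the earlier scenarios. It pays $f(p_t,\theta^t)=\int f(x,\theta^t)\,p_t(dx)$. The minimax regret is

$$R_N=\inf_{\text{strategies}}\ \max_{\theta^1,\dots,\theta^N}\Big[\sum_{t=1}^N f(p_t,\theta^t)-\min_{x\in X}\sum_{t=1}^N f(x,\theta^t)\Big].$$

Averaging over i.i.d. sequences gives $R_N\ge N\Delta_N$. Abernethy, Agarwal, Bartlett and Rakhlin [1] study $N\Delta_N$ as the i.i.d. value of this game. They identify $R_N$ with the corresponding value for dependent processes, and note that the two can differ in order. We ask how large the difference can be.

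**Example 1.1.** Let $X$ be a class of binary classifiers of VC dimension $d$, let $\theta$ be a labeled point, and let $f$ indicate an error. For $N\ge d\ge1$, the quantity $N\Delta_N$ has order $\sqrt{dN}$, while $R_N=O(\sqrt{dN\log K})$. Threshold functions show that the logarithm is needed [2, 12]. Here dependence costs a power of $N$ only if $\log K$ is itself a power of $N$.

**Example 1.2.** For convex 1-Lipschitz costs on a Euclidean unit ball, $\Delta_M=O(M^{-1/2})$ in every dimension, although no dimension-free uniform law of large numbers holds [6, 17]. See also [13] for entropy-free estimates for sample problems. Consequently, the general regret bounds based on covering numbers or sequential Rademacher averages of the cost class [4, 16] cannot answer our question.

Our answer, in its shortest form, is

$$N\Delta_N\ \le\ R_N\ \le\ C\log^3(KN)\,\sqrt{N\,(1+N\Delta_N)}. \tag{1.2}$$

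The upper estimate is attained up to logarithmic factors, throughout the range of $N\Delta_N$, by problems with $K=O(N^4)$. The small loss in Example 1.1 is therefore not a general rule. More precisely, we prove three results.

- If $\Delta_M\le\epsilon\le1/2$, then $X$ has one partition into $\exp(O(M\log^2K\log(1/\epsilon)))$ cells whose single-observation bounds are at least $F^*(P)-O(\epsilon\log(1/\epsilon))$ for every $P$ (Theorem 3.1).
- For $\sqrt N\le M\le N$ one has $R_N\le C\log^3(KN)(N\Delta_M+M)$ (Theorem 3.2). So if $M\ge1/\epsilon$ independent observations give error $\epsilon$, then about $M/\epsilon$ arbitrary observations give average regret $\epsilon$, up to logarithmic factors.
- This extra factor $1/\epsilon$ is necessary in the worst case. For every rate $M^{-a}$, $0<a\le1$, and polynomially many scenarios, the worst-case regret is $N^{1/(1+a)}$ up to logarithmic factors (Theorem 4.1 and Corollary 4.1).

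We know of no earlier general regret estimate in terms of the $\Delta_M$ and $\log K$ alone. Nor do we know an earlier polynomial gap between $N\Delta_N$ and $R_N$ with polynomially many scenarios. Our worst-case problems depend on $N$, and both their dimension and the trees used by the method can be exponentially large.

Section 2 describes the method. In section 3 we construct its partitions and estimate its regret. Section 4 constructs the worst-case problems.

Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate.

## 2 The method

### 2.1 Outline of the method

We identify a randomized decision with its vector of expected costs. These vectors form the compact convex set

$$V=\operatorname{conv}\{f(x,\cdot):x\in X\}\subseteq[0,1]^K.$$

For nonempty $Z\subseteq X$ put $\xi_Z(\theta)=\inf_{x\in Z}f(x,\theta)$, so that $L_1(Z,P)=\langle P,\xi_Z\rangle$. We call $Z$ *$\gamma$-fathomed* if

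$$L_1(Z,P)\ge F^*(P)-\gamma\quad\text{for all }P.$$

By the minimax theorem, for every $g\in\mathbb R^K$,

$$\max_P\,[F^*(P)-\langle P,g\rangle]=\min_{y\in V}\max_\theta\,[y(\theta)-g(\theta)]. \tag{2.1}$$

Hence $Z$ is $\gamma$-fathomed exactly when some $y_Z\in V$ satisfies $y_Z\le\xi_Z+\gamma$. This property passes to subsets. The decision $y_Z$ need not be supported in $Z$, and $Z$ need not have small diameter.

The method uses finite partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_J$ with the following properties.

**A1.** *Each $\mathcal P_{j+1}$ refines $\mathcal P_j$.*

**A2.** *Every cell of $\mathcal P_j$ is $\gamma_j$-fathomed, where $\gamma_j>0$.*

Cells at different levels are treated as different nodes of a tree. We put

$$H_j=\log(1+|\mathcal P_j|),\qquad \beta_j=\Big(1+\sqrt{2H_{j+1}/(N\gamma_j)}\Big)^{-1}.$$

Each node averages its children with exponential weights, as in the chaining forecasters of [4, 8]. In our analysis, the lower bound $\xi_Z$ takes over the role usually played by a small diameter.

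### 2.2 The algorithm

A *proposal* is a pair $(y,\eta)$, where $y\in V$ is a decision and $\eta\in[0,1]^K$ satisfies $y\le\eta$.

**Initialization.** Give each cell $Z\in\mathcal P_j$ the fixed proposal $(y_Z,\min\{1,\xi_Z+\gamma_j\})$. If $j<J$, the *candidates* of $Z$ are this fixed proposal and the children of $Z$. Give every candidate weight one.

**Averaging.** At time $t$, each leaf submits its fixed proposal. Going up the tree, every other cell submits the weighted mean of the proposals of its candidates. Use the decision submitted by the root.

**Updating.** Observe $\theta^t$. At every cell of level $j<J$, multiply the weight of each candidate by $\beta_j^{\eta(\theta^t)}$, where $\eta$ is that candidate's current bound. If $t<N$, increase $t$ and return to **Averaging**.

**Lemma 2.1.** *Under* **A1** *and* **A2**, *the regret on every sequence of length $N$ is at most*

$$N\gamma_J+\sum_{j=0}^{J-1}\Big(\sqrt{2N\gamma_jH_{j+1}}+H_{j+1}\Big).$$

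**Proof.** We use the following result of Freund and Schapire [7, section 2]. Suppose that at most $e^H$ candidates have losses in $[0,1]$, and that one of them has total loss at most $L$. Then exponential weighting with $\beta=(1+\sqrt{2H/L})^{-1}$ exceeds the total loss of every candidate by at most $\sqrt{2LH}+H$.

By induction from the leaves, all bounds submitted to or by a cell $Z$ lie between $\xi_Z$ and $1$. Subtracting $\xi_Z(\theta^t)$ from the losses of all its candidates does not change their normalized weights, and leaves losses in $[0,1]$. If $Z$ has level $j$, its fixed proposal then has total loss at most $N\gamma_j$. So the accumulated bound of $Z$ exceeds that of each child by at most $\sqrt{2N\gamma_jH_{j+1}}+H_{j+1}$.

Add these inequalities along the cells containing a given $x$. The accumulated bound of the leaf is at most $\sum_tf(x,\theta^t)+N\gamma_J$. That of the root is at least the cost paid. □

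## 3 Stochastic bounds and partitions

### 3.1 Changing the number of observations

We first show that $\Delta_M$ cannot fall much faster than $1/M$. The proof uses the ancestral process of repeated resampling, familiar from population genetics [10].

**Lemma 3.1.** *If $1\le n\le M$, then $n\Delta_n\le8M\Delta_M$.*

**Proof.** We may assume $M\ge2$. Let the first generation consist of independent $\theta^1,\dots,\theta^M$ with distribution $P$. In each later generation, each of $M$ members independently copies a uniformly chosen member of the preceding one. The empirical distribution $P_t$ of generation $t$ satisfies

$$\mathbb EF^*(P_t)\ge F^*(P)-t\Delta_M. \tag{3.1}$$

It is a weighted mean of the point masses at $\theta^1,\dots,\theta^M$, with weights independent of these points. Let $A_t$ be the number of positive weights.

Tracing ancestors backwards shows that $A_t$ has the law of the $t$-th term of a Markov chain starting at $A_1=M$. This chain passes from $a$ to the number of distinct values in $a$ uniform draws from $M$ objects. Thus $a_t=\mathbb E(A_t-1)/(M-1)$ satisfies

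$$a_{t+1}=1-\mathbb E(1-1/M)^{A_t-1}\le1-e^{-a_t},$$

by Jensen's inequality and $(1-1/M)^{M-1}\ge e^{-1}$. Since $(1-e^{-a})^{-1}\ge a^{-1}+1/2$, we get $a_t\le2/(t+1)$. For $t=\lfloor4M/n\rfloor$, Markov's inequality gives $\mathbb P\{A_t>n\}\le1/2$.

Condition on the weights. By concavity of $F^*$, the conditional mean of $F^*(P_t)$ is at most $F^*(P)$. If $A_t\le n$, choose $n$ indices carrying all the weight and average over their permutations. Exchangeability and concavity then bound the conditional mean by $L_n(X,P)$. Together with (3.1), this yields $F^*(P)-L_n(X,P)\le2t\Delta_M$. □

For $\lambda\in\mathbb R_+^K$ write $|\lambda|=\sum_\theta\lambda(\theta)$ and $\Phi(\lambda)=\min_{y\in V}\langle\lambda,y\rangle$. Let $\Pi_\lambda$ have independent Poisson coordinates with means $\lambda(\theta)$. Lemma 3.1 and monotonicity give $n\Delta_n\le(8M+n)\Delta_M$ for all $n\ge1$. Conditioning on $|\Pi_\lambda|$, we obtain

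$$\Phi(\lambda)-\mathbb E\Phi(\Pi_\lambda)\le9M\Delta_M\qquad\text{if }|\lambda|\le M. \tag{3.2}$$

### 3.2 Branching

We branch in the space of cost vectors. Let $V^+=V+\mathbb R_+^K$. By a *cube* we mean a closed ball of the maximum norm in $\mathbb R^K$.

Covering a cube by cubes of half its radius takes $2^K$ of them. The next lemma replaces the exponent $K$ by $CM\log^2K$, because we only have to retain a nearly dominating point. Its first step is a form of the mean value inequality of Clarke and Ledyaev [5]. Its second step is sparsification by sampling, as in [11].

**Lemma 3.2.** *Let $\epsilon>0$ and $\Delta_M\le\epsilon$, and let $Q$ be a cube of radius $r\ge36\epsilon$. There is a family of at most $\exp(CM\log^2K)$ cubes of radius $r/2$ with the following property. For every $v\in V^+\cap Q$, one of them contains a point $v'\in V^+$ with $v'\le v+9\epsilon$.*

**Proof.** Assume that $U=V^+\cap Q$ is nonempty. Define

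$$\Phi_U(w)=\min_{y\in U}\langle w,y\rangle,\qquad \Psi(\lambda)=\mathbb E\Phi_U(\Pi_\lambda),$$

and, with $e_\theta$ denoting a unit vector,

$$g_w(\theta)=\Phi_U(w+e_\theta)-\Phi_U(w).$$

Thus $g_w$ lists the marginal costs of one more observation. It belongs to $Q$, because $U\subseteq Q$. Differentiating the Poisson probabilities shows that $\Psi$ is continuously differentiable on $\mathbb R_+^K$, with $\nabla\Psi(\lambda)=\mathbb Eg_{\Pi_\lambda}$.

Put $T=\lceil32\log(5K)\rceil$. Our family consists of the cubes of radius $r/2$ with centers

$$\frac1T\sum_{i=1}^Tg_{w_i},\qquad w_i\in\mathbb Z_+^K,\quad\sum_{i=1}^T|w_i|\le2TM. \tag{3.3}$$

Their number is at most $\binom{KT+2TM}{2TM}\le(eK)^{2TM}$, as required.

*Step 1.* Fix $v\in U$ and let $\Sigma=\{\lambda\ge0:|\lambda|\le M\}$. For $(\lambda,\nu)\in\Sigma^2$ put

$$g=g(\lambda,\nu)=\int_0^1\nabla\Psi((1-t)\nu+t\lambda)\,dt.$$

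Associate with $(\lambda,\nu)$ the set of maximizers $(\lambda',\nu')\in\Sigma^2$ of

$$\langle\lambda',g-v\rangle+\Phi(\nu')-\langle\nu',g\rangle. \tag{3.4}$$

This function is jointly continuous in the four variables and concave in $(\lambda',\nu')$. Kakutani's theorem therefore gives a fixed point $(\lambda,\nu)$. Since $\langle\lambda-\nu,g\rangle=\Psi(\lambda)-\Psi(\nu)$, the maximum of (3.4) at that point equals

$$[\Psi(\lambda)-\langle\lambda,v\rangle]+[\Phi(\nu)-\Psi(\nu)].$$

The first bracket is nonpositive, because $v\in U$. The second is at most $9M\epsilon$, by (3.2) and $\Phi_U\ge\Phi$.

On the other hand, maximizing (3.4) separately in $\lambda'$ and $\nu'$ gives $M(a+a')$, where

$$a=\Big(\max_\theta\,[g(\theta)-v(\theta)]\Big)_+,\qquad a'=\Big(\max_P\,[F^*(P)-\langle P,g\rangle]\Big)_+.$$

Hence $a+a'\le9\epsilon$. By (2.1), the point $v'=g+a'$ belongs to $V^+$. It satisfies $v'\le v+9\epsilon$ and $\|v'-g\|_\infty\le r/4$.

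*Step 2.* We have $g=\mathbb Eg_W$, where $W$ is a mixture of Poisson vectors with $\mathbb E|W|\le M$. Take $T$ independent copies $W_i$. By Hoeffding's inequality,

$$\mathbb P\Big\{\Big\|\frac1T\sum_ig_{W_i}-g\Big\|_\infty>\frac r4\Big\}\le2Ke^{-T/32}\le\frac25.$$

Also, $\sum_i|W_i|>2TM$ has probability at most $1/2$. So some center (3.3) is within $r/4$ of $g$, and its cube contains $v'$. □

**Theorem 3.1.** *Let $0<\epsilon\le1/2$ and $\Delta_M\le\epsilon$. Then $X$ has a partition $\mathcal P$ with*

$$\log|\mathcal P|\le CM\log^2K\,\log(1/\epsilon),$$

*all of whose cells are $81\epsilon\log_2(1/\epsilon)$-fathomed.*

**Proof.** Start with the cube $[0,1]^K$ and apply Lemma 3.2 to all current cubes until their radius is below $36\epsilon$. This takes $k\le\log_2(1/\epsilon)$ rounds. In each final cube meeting $V^+$, choose a point of $V^+$, and then a point $y\in V$ below it.

Let $x\in X$. Starting from $f(x,\cdot)$, the lemma leads to a point of $V^+$ in a final cube which is at most $f(x,\cdot)+9k\epsilon$. The vector $y$ chosen for that cube satisfies

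$$y\le f(x,\cdot)+(9k+72)\epsilon\le f(x,\cdot)+81\epsilon\log_2(1/\epsilon).$$

Assign each $x$ to one such $y$. By (2.1), the resulting cells have the required property. □

**Remark 3.1.** The linear dependence on $M$ cannot be improved. Take $X=\{0,1\}^d$ and $f(x,(i,\sigma))=|x_i-\sigma|$, where $1\le i\le d$ and $\sigma\in\{0,1\}$. Then $\Delta_M\le\sqrt{d/M}$ by Hoeffding's maximal inequality. Every $1/4$-fathomed cell is a singleton, as the uniform distributions on the pairs $\{(i,0),(i,1)\}$ show.

### 3.3 Accuracy estimates

**Theorem 3.2.** *For every problem (1.1) and every integer $M$ with $\sqrt N\le M\le N$, the method of section 2, with suitable partitions, guarantees*

$$R_N\le C\log^3(KN)\,(N\Delta_M+M). \tag{3.5}$$

*In particular, (1.2) holds.*

**Proof.** Put $\Lambda=\log(KN)$, $G=M\Delta_M+1$ and $J=\lceil\log_2M\rceil$. For $0\le j\le J$ let

$$M_j=\min\{2^j,M\},\qquad\epsilon_j=8G/M_j.$$

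Then $\epsilon_j\ge1/N$, and $\Delta_{M_j}\le\epsilon_j$ by Lemma 3.1.

If $\epsilon_j\le1/2$, take the partition given by Theorem 3.1 for $(M_j,\epsilon_j)$. Otherwise take $\{X\}$, whose only cell is 1-fathomed. Let $\mathcal P_j$ be the common refinement of the partitions with indices up to $j$. Then **A1** and **A2** hold with

$$\gamma_j\le C\Lambda G/M_j,\qquad H_j\le C\Lambda^3M_j.$$

Lemma 2.1 gives

$$R_N\le C\Lambda NG/M+C\Lambda^3\sqrt{NG}+C\Lambda^3M.$$

Since $2\sqrt{NG}\le NG/M+M$ and $NG/M\le N\Delta_M+M$, this proves (3.5).

To obtain (1.2), take $M=\lceil\sqrt{N(1+N\Delta_N)}\,\rceil$. If $M>N$, the estimate follows from $R_N\le N$. Otherwise Lemma 3.1 gives $N\Delta_M\le8N^2\Delta_N/M\le8M$, and (3.5) applies. □

**Remark 3.2.** Estimate (3.5) extends to an infinite scenario set if it has a subset of $K$ scenarios whose cost functions approximate all others within $1/N$, uniformly in $x$. Rounding the observations changes the regret by at most 2. For costs uniformly Lipschitz in $\theta\in[0,1]^d$, with a fixed constant in the maximum norm, one may take $\log K=O(d\log N)$.

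## 4 A worst-case problem

### 4.1 The problem

Fix an integer $m$ with $\sqrt N\le m\le N$. Choose $B=2^b-1$ with $m\le B<2m$, and put

$$\gamma=\frac m{2N},\qquad q=8B,\qquad s=9N.$$

The idea is as follows. Frequent scenarios of small cost press the decision to commit to the next bit of a binary word. Rare scenarios of large cost then test that bit. A dependent process can repeat this for about $m$ bits. Under a fixed distribution, the scenarios that press for a bit also confine the preceding bits to a short list, so a sample has little to overfit.

**Scenarios.** There are two kinds of scenarios at each level $j=1,\dots,B$:

- *tests* $(j,\sigma)$, with $\sigma\in\{0,1\}$;
- *keys* $(j,i,h)$, with $1\le i\le q$ and $1\le h\le s^2$.

Thus $K=2B+8B^2s^2\le CN^4$.

For every binary word $\pi$ of length less than $B$ and every $i\le q$, fix a number $h(\pi,i)\in\{1,\dots,s^2\}$. For a *path* $w\in\{0,1\}^B$ define

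$$\Gamma_j(w)=\{(j,i,h(w_1\cdots w_{j-1},i)):1\le i\le q\},\qquad\Gamma_{>\ell}(w)=\bigcup_{j>\ell}\Gamma_j(w).$$

We choose the numbers according to the next lemma, a version for trees of list recovery of random codes; compare [9].

**Lemma 4.1.** *The numbers $h(\pi,i)$ can be chosen so that the following holds for every set $S$ of at most $s$ keys and every level $j$. Fewer than $s$ words of length $j-1$ are prefixes of a path $w$ with $|S\cap\Gamma_{>j-1}(w)|>q/2$.*

**Proof.** Choose all the numbers independently and uniformly. For fixed $S$, $j$ and $w$, the stated inequality has probability at most $\binom s{4B}s^{-8B}\le s^{-4B}$. For paths with distinct prefixes of length $j-1$ these events are independent, since they involve disjoint collections of numbers.

A union bound over $j$, $S$ and $s$-tuples of such paths bounds the probability of failure by

$$B\,(16B^2s^2)^s\,2^{Bs}s^{-4Bs}\le(16B^32^Bs^{-2B})^s\le(256/s^2)^{Bs}<1.\qquad\square$$

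**Plans.** A *plan* is a triple $\omega=(w,\ell,A)$, where $w$ is a path, $0\le\ell\le B$, and $A\subseteq\Gamma_{>\ell}(w)$ has at most $q/2$ elements. It commits to the first $\ell$ bits of $w$. It serves the keys of $w$ up to level $\ell$, together with those in $A$. The set $\Omega$ of plans satisfies

$$\log|\Omega|\le\log\big(2^B(B+1)(qB+1)^{q/2}\big)\le Cm\log N. \tag{4.1}$$

**Features.** Split $\{1,\dots,\ell\}$ into its maximal dyadic intervals, where a dyadic interval has the form $\{i2^k+1,\dots,(i+1)2^k\}$. There are at most $b$ of these *blocks*. Each block is determined by its right end.

The plan has the following *features* $e$, each with a set of scenarios $\Theta_e$ and a rank $k_e\in\{0,\dots,b\}$.

- Each block $I$ gives a *test feature* with $\Theta_e=\{(j,1-w_j):j\in I\}$ and a *key feature* with $\Theta_e=\bigcup_{j\in I}\Gamma_j(w)$. Both have rank $1+\log_2|I|$. They are labeled by their kind and by the word $w_1\cdots w_{\max I}$.
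- Each $\theta\in A$ gives a key feature with $\Theta_e=\{\theta\}$, of rank 0, labeled by $\theta$.

Features of different plans are identified when their labels agree. Within one plan, the sets $\Theta_e$ are disjoint.

**Costs.** Let $X$ be the simplex of probability vectors on $\Omega$. Let $z_e(x)$ be the probability that a plan drawn from $x$ has feature $e$.

We add a small convex term to the cost of each feature to smooth out ties. It is a shifted entropy of the kind used in [3]. Put $n=4sB+K$ and

$$\psi_k(z)=\frac1{8(b+1)}\int_0^z\Big(k+\frac{\log(1+nu)}{\log(1+n)}\Big)\,du,\qquad0\le z\le1.$$

For $0\le k\le b$ we have $0\le\psi_k'\le1/8$. The ranks order the slopes:

$$\psi_{k'}'(z')\le\psi_k'(z)\qquad\text{whenever }k'<k,\quad z,z'\in[0,1]. \tag{4.2}$$

Define

$$c_e(z)=\begin{cases}\tfrac12\,(z+\psi_{k_e}(z))&\text{for a test feature},\\[2pt] \gamma\,(-z+\psi_{k_e}(z))&\text{for a key feature},\end{cases}$$

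$$f(x,\theta)=\gamma\,\mathbf 1\{\theta\text{ is a key}\}+\sum_{e:\ \theta\in\Theta_e}c_e(z_e(x)). \tag{4.3}$$

This function is continuous and convex in $x$. Since $\sum_{e:\theta\in\Theta_e}z_e(x)\le1$, tests have costs in $[0,1]$ and keys have costs in $[0,\gamma]$.

### 4.2 Dependent observations

**Lemma 4.2.** *There is a random sequence of scenarios, generated without reference to the decisions, on which every strategy has expected regret at least $m/32$.*

**Proof.** Maintain a binary word $\pi$, initially empty. A period is *active* if $\pi$ has length $j-1<B$ at its start. In an active period:

- with probability $\gamma$, draw a fair bit $\sigma$, output the test $(j,\sigma)$, and append $\sigma$ to $\pi$;
- otherwise, output the key $(j,i,h(\pi,i))$ with $i$ uniform in $\{1,\dots,q\}$.

In an inactive period output the test $(1,\pi_1)$.

Dropping the terms $\psi_k\ge0$ from (4.3) gives a lower bound which is linear in $x$. Consider its expectation in an active period, for a single plan $(w,\ell,A)$. If $\ell\ge j$, one of the two possible tests costs $1/2$, so the expectation is at least $\gamma/4$. If $\ell<j$, at least half of the possible keys cost $\gamma$, so it is at least $(1-\gamma)\gamma/2\ge\gamma/4$. Every strategy therefore pays at least $\gamma/4$ in conditional expectation in each active period.

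In hindsight, take a path $w$ extending the final word, and put all mass on the plan $(w,B,\emptyset)$. This decision pays nothing on the observed tests and at most $\gamma/8$ on each observed key. Hence the expected regret is at least $\gamma/8$ times the expected number of active periods.

The expected length of the final word is at most $\gamma N\le B/2$. By Markov's inequality, all $N$ periods are active with probability at least $1/2$. The expected regret is thus at least $\gamma N/16=m/32$. □

### 4.3 Independent observations

Let $S$ be a set of at most $s$ keys. For a path $w$, let $\ell^*(w)$ be the least $\ell\ge0$ such that $|S\cap\Gamma_{>\ell}(w)|\le q/2$. Put

$$D(w)=\Gamma_{>\ell^*(w)}(w)\setminus S.$$

Call a plan $(w,\ell,A)$ *retained* if $\ell\le\ell^*(w)$. Let $X_S$ be the face of $X$ spanned by the retained plans.

**Lemma 4.3.**
(i) *The retained plans have at most $n$ distinct features in total.*
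(ii) *For every distribution $Q$ on $\Theta$,*

$$\min_{x\in X_S}F(x,Q)\le F^*(Q)+\gamma\max_wQ(D(w)).$$

**Proof.** If a block of a retained plan ends at level $j$, then $j-1<\ell^*(w)$, so $|S\cap\Gamma_{>j-1}(w)|>q/2$. By Lemma 4.1, there are fewer than $2s$ possibilities for $w_1\cdots w_j$. This gives at most $4sB$ features of positive rank. There are at most $K$ of rank zero, which proves (i).

For (ii), start from a minimizer of $F(\cdot,Q)$. One plan at a time, move mass continuously from each plan $\omega=(w,\ell,A)$ that is not retained to the retained plan

$$\omega'=\big(w,\ \ell^*(w),\ S\cap\Gamma_{>\ell^*(w)}(w)\big).$$

Fix $\theta$. Let $e$ and $e'$ be the features of $\omega$ and $\omega'$ containing $\theta$, when they exist. Per unit of mass moved, $f(x,\theta)$ changes at the rate $c_{e'}'(z_{e'})-c_e'(z_e)$, with absent terms omitted. There are three cases to check.

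- Both features exist. Shortening $\{1,\dots,\ell\}$ can only shrink the block containing a given remaining level, and the individual keys of $\omega'$ have rank zero. So $e'=e$ or $k_{e'}<k_e$, and the rate is nonpositive by (4.2).
- Only $e'$ exists. Then $\theta$ is a key, and the rate is negative.
- Only $e$ exists. If $\theta$ is a test, the rate is negative. If it is a key, then $\theta\in D(w)$ and the rate is at most $\gamma$.

The total mass moved is at most one. Averaging over $Q$ proves (ii). □

**Lemma 4.4.** *Let $1\le M\le N$, and take two independent i.i.d. samples of size $M$ from $P$. Let $S$ be the set of keys in the first sample, and let $\hat P$ be the empirical distribution of the second. If $\hat x$ minimizes $F(\cdot,\hat P)$ over $X_S$, then*

$$\mathbb EF(\hat x,P)-L_M(X,P)\le C\log^4N\,\Big(\frac1M+\gamma\min\Big\{1,\frac mM\Big\}\Big). \tag{4.4}$$

**Proof.** *Step 1: the loss from restricting to $X_S$.* Let $\rho=\max_wP(D(w))$. Each $D(w)$ has the form $\Gamma_{>\ell}(w)\setminus A$ for a plan $(w,\ell,A)$, and it is missed by the first sample. Hence $\mathbb P\{\rho>t\}\le|\Omega|e^{-Mt}$. By (4.1), $M\,\mathbb E\rho\le Cm\log N$.

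The binomial moment generating function gives

$$\mathbb E\Big[\max_wM\hat P(D(w))\,\Big|\,S\Big]\le\log\sum_w\mathbb E\big[e^{M\hat P(D(w))}\,\big|\,S\big]\le B\log2+(e-1)M\rho.$$

Lemma 4.3(ii), applied to $Q=\hat P$, now yields

$$\mathbb EF(\hat x,\hat P)-L_M(X,P)\le\gamma\min\Big\{1,\frac{Cm\log N}M\Big\}. \tag{4.5}$$

*Step 2: the sampling error on $X_S$.* Condition on $S$, and let $x^*$ minimize $F(\cdot,P)$ over $X_S$. All sums below run over the features of retained plans. Put

$$t_e=P(\Theta_e),\qquad\hat t_e=\hat P(\Theta_e),$$

$$d_e=|z_e(\hat x)-z_e(x^*)|,\qquad y_e=z_e(\hat x)+z_e(x^*)+1/n.$$

Let $\alpha_e=1/2$ for test features and $\alpha_e=\gamma$ for key features. With $\kappa=8(b+1)\log(1+n)$ we have

$$|c_e'(z)|\le2\alpha_e,\qquad c_e''(z)=\frac{\alpha_e}{\kappa(z+1/n)}.$$

Consider

$$W=[F(\hat x,P)-F(x^*,P)]-[F(\hat x,\hat P)-F(x^*,\hat P)].$$

Since $x^*$ does not depend on the second sample,

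$$\mathbb EW=\mathbb E\,[F(\hat x,P)-F(\hat x,\hat P)]. \tag{4.6}$$

The second bracket in $W$ is nonpositive. Taylor's formula and first-order optimality of $x^*$ bound the first bracket from below, giving

$$W\ge\sum_e\frac{\alpha_et_ed_e^2}{2\kappa y_e}.$$

Also, $W\le2\sum_e\alpha_e|\hat t_e-t_e|d_e$. Writing $W=2W-W$, we obtain

$$W\le\sum_e\alpha_e\Big[4|\hat t_e-t_e|d_e-\frac{t_ed_e^2}{2\kappa y_e}\Big]. \tag{4.7}$$

Let $u=\log(2nN)$. By Bernstein's inequality and Lemma 4.3(i), with probability at least $1-1/N$ all these features satisfy

$$|\hat t_e-t_e|\le\sqrt{2t_eu/M}+u/M.$$

On this event, maximizing the quadratic in $d_e\sqrt{t_e}$ and using $d_e\le y_e$ bounds the bracket in (4.7) by

$$\frac{16\kappa u}My_e+\frac{4u}My_e\le\frac{20\kappa u}My_e.$$

A plan has at most $b$ test features and at most $b+q/2$ key features. So the $y_e$ sum to at most $2b+1$ over test features, and to at most $2b+q+1$ over key features.

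There is a second way to treat the key features. Key costs lie in $[0,\gamma]$, so these features contribute at most $4\gamma$ to $2W$. Taking the better of the two estimates gives, on the same event,

$$W\le\frac{10\kappa u(2b+1)}M+\gamma\min\Big\{4,\frac{20\kappa u(2b+q+1)}M\Big\}.$$

On the complementary event $W\le2$. Finally, $b,u\le C\log N$, $\kappa\le C\log^2N$ and $2b+q+1\le Cm$. Thus $\mathbb EW$ is bounded by the right side of (4.4). Adding (4.5) and (4.6) completes the proof. □

### 4.4 The regret exponent

**Theorem 4.1.** *For all integers $N\ge2$ and $\sqrt N\le m\le N$, there is a problem (1.1) with $K\le CN^4$, with $X$ a simplex and $f$ convex in $x$, such that:*

(i) *for every $M\le N$,*
$$\Delta_M\le C\log^4N\,\Big(\frac1M+\frac mN\min\Big\{1,\frac mM\Big\}\Big);$$

(ii) *one strategy, which does not know $P$, has expected regret at most $C(m^2/N)\log^5N$ on $N$ i.i.d. observations from any $P$;*

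(iii) $R_N\ge m/32$.

**Proof.** Take the problem (4.3). Assertion (iii) follows from Lemma 4.2. Assertion (i) follows from Lemma 4.4, because $F^*(P)\le F(\hat x,P)$.

For (ii), at each time $t\ge3$ use the decision of Lemma 4.4, computed from earlier observations with $M=\lfloor(t-1)/2\rfloor$. The expected optimal cost in hindsight is $NL_N(X,P)$, and $L_N(X,P)\ge L_M(X,P)$. Summing (4.4) therefore bounds the expected regret by

$$2+C\log^4N\,(1+\gamma m)\sum_{M=1}^N\frac1M.$$

Since $m^2/N\ge1$, this is at most $C(m^2/N)\log^5N$. □

Taking $M=m$ in (i) shows that (3.5) is attained up to logarithmic factors, and taking $M=N$ shows the same for (1.2). For $m=\lceil\sqrt N\,\rceil$, the expected regret is $O(\log^5N)$ for all i.i.d. observations, while $R_N\ge\sqrt N/32$.

We can now determine the worst regret compatible with a prescribed rate of the interchange bounds. The monotonicity conditions below hold for the $\Delta_M$ themselves, up to the constant in Lemma 3.1.

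**Corollary 4.1.** *Let $\delta_1=1$, let $\delta_M$ be nonincreasing, and let $M\delta_M$ be nondecreasing. For $N\ge2$ put*

$$T_N=\min_{1\le M\le N}(N\delta_M+M).$$

(i) *Every problem (1.1) with $\Delta_M\le\delta_M$ for all $M\le N$ satisfies $R_N\le C\log^3(KN)\,T_N$.*

(ii) *Some such problem, convex and with $K\le CN^4$, satisfies $R_N\ge c\,T_N/\log^4N$.*

*For $\delta_M=M^{-a}$ with $0<a\le1$, the quantity $T_N$ has order $N^{1/(1+a)}$.*

**Proof.** Let $m$ be the least positive integer with $m\ge N\delta_m$. Since $1/M\le\delta_M\le1$, we have $\sqrt N\le m\le N$, and in particular $m\ge2$. For $M<m$ we have $N\delta_M\ge N\delta_{m-1}>m-1$. Consequently

$$m\le T_N\le2m.$$

Theorem 3.2 with $M=m$ gives (i).

For (ii), observe that

$$\delta_m\ge\frac{m-1}m\,\delta_{m-1}>\frac{(m-1)^2}{mN}\ge\frac m{4N}.$$

The two monotonicity conditions then imply, for every $M$,

$$\frac1M+\frac mN\min\Big\{1,\frac mM\Big\}\le\delta_M+4\delta_m\min\Big\{1,\frac mM\Big\}\le5\delta_M.$$

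Divide the costs in Theorem 4.1 by a sufficiently large constant multiple of $\log^4N$. The resulting problem has $\Delta_M\le\delta_M$ for all $M\le N$, and $R_N\ge cm/\log^4N$. This proves (ii).

If $\delta_M=M^{-a}$, then $m=\lceil N^{1/(1+a)}\rceil$, which gives the last assertion. □
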